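\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\Ed}{\mathcal E}
\newcommand{\Rzero}{\mathcal R_0}
\newcommand{\Ob}{\overline\Omega}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sgn}{sign}

\title{Optimal surveillance design and root-$n$ inference for the epidemic
threshold of a heterogeneous SIS reaction--diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

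\begin{document}
\maketitle

\begin{abstract}
We ask how $n$ noisy prevalence counts should be allocated over regions and
time intervals in order to decide whether an infection persists in a
heterogeneous susceptible--infected--susceptible (SIS) reaction--diffusion
model. The rates, diffusivities, and initial densities are unknown, and the
fields are only assumed continuous and bounded. On this class no estimator of
the rates is uniformly consistent. We prove that, at low prevalence, the
principal eigenvalue governing persistence can nevertheless be estimated at
rate $n^{-1/2}$, with uniformly valid confidence intervals. We then solve the
Bayesian design problem to leading order. For Gaussian-based priors of any
regularity, the least expected posterior probability of a wrong decision, over
all adaptive designs, is asymptotic to a constant times $n^{-1/2}$. We identify
the constant and attain it with a two-stage design that does not use the prior.
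Under this design the posterior of the eigenvalue is asymptotically normal and
efficient in prior mean. For short observation windows we find the optimal
allocation explicitly. If the infected diffusivity is known, it consists of two
surveys of the whole habitat. If it is unknown, it consists of three surveys of
sentinel locations, and the sample size needed grows like the inverse fourth
power of the window length instead of the inverse square.
\end{abstract}

\noindent\textbf{Key words.} Bayesian optimal design, SIS epidemic model,
epidemic threshold, principal eigenvalue, semiparametric efficiency,
Bernstein--von Mises theorem

\smallskip
\noindent\textbf{MSC codes.} 62K05, 62F15, 62G20, 35R30, 35K57, 92D30

\section{Introduction}

A surveillance programme facing a new infection has a limited number of
measurements and little time in which to take them. Its first task is to find
out whether the infection will die out by itself. In a heterogeneous population
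the answer depends on rate fields that are unknown and may vary on every spatial
scale. We determine how accurately the question can be answered, and where and
when the measurements should be taken.

We work with the SIS model of Allen, Bolker, Lou, and Nevai \cite{ABLN}. Let
$\beta$ and $\gamma$ be the transmission and recovery rates, $q=\beta-\gamma$,
and $\kappa$ the infected diffusivity. The basic reproduction number satisfies
$\Rzero>1$ exactly when the principal Neumann eigenvalue $\lambda_*$ of
$\kappa\Delta+q$ is positive. Duong \cite{Duong} observed that the same operator
drives early prevalence, so that the threshold may be informed by data that
leave the rates uncertain. He established Bayesian well-posedness,
low-prevalence posterior limits, and two-time bounds on $\lambda_*$, with known
initial densities and a fixed signal-to-noise ratio. His paper closes by asking
whether the posterior of $\lambda_*$ contracts as data accumulate, what happens
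when the initial densities are unknown, and which regions and reporting
intervals minimise the expected posterior uncertainty about $\{\Rzero>1\}$.
We answer these questions for prevalence counts with known sampling effort.

Posterior contraction for an absorption coefficient in the heat equation is
proved in \cite{Kekkonen}. Bernstein--von Mises theorems are known for the
stationary Schr\"odinger equation \cite{Nickl20}, for evolution equations with
unknown initial state \cite{Nickl24}, and, closest to our setting, for the
diffusivity of a heat equation with unknown absorption \cite{Magra}. These
results assume smoothness of the unknown field, a suitably regular prior, and a
fixed design. Leading eigenvalues are recovered from nonlocal measurements by
exponential fitting in \cite{Katz}. Optimal design for one functional of
finitely many parameters goes back to Elfving \cite{Elfving} and Chernoff
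\cite{Chernoff}. Bayesian design is reviewed in \cite{CV} and, for PDE models,
in \cite{Alexanderian}. Adaptive epidemic surveillance is studied
computationally in \cite{Manathunga,Xiao}.

Without smoothness, positive Fisher information for a functional does not
guarantee any rate of estimation \cite{RB}. The difficulty can be seen by
counting derivatives. Expanding $\lambda_*$ in $q$ leaves a remainder that is
quadratic in the $H^{-1}$ norm of the change in $q$. This corresponds to the
$H^1$ norm of the change in the rescaled prevalence $i$. For bounded $q$ the
prevalence has only two spatial derivatives, and the usual squared error
$n^{-2/(4+d)}$ for its gradient exceeds $n^{-1/2}$ in every dimension $d$.
We avoid this loss by dividing by the principal eigenfunction $\phi$. The ratio
$U=i/\phi$ solves
\begin{equation}\label{eq:intro}
 \phi^2\partial_tU=\kappa\dv(\phi^2\nabla U)+\lambda_*\phi^2U,
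\end{equation}
in which $q$ no longer appears. Using \eqref{eq:intro}, we show that
$\lambda_*$, regarded as a function of the prevalence, has a remainder that is
quadratic in the spatial $L^2$ norm.

We obtain four results. They hold for $d\le3$ and an initial infection of size
$\varepsilon=o(n^{-1/2})$.
\begin{enumerate}[label=(\roman*),nosep]
\item A two-stage design estimates $\lambda_*$ at rate $n^{-1/2}$, with normal
limit, uniformly over bounded rates, diffusivities, and initial densities
(Theorem~\ref{thm:estimator}). Its asymptotic standard deviation is
$V/\sqrt n$, where $V$ is the value of the linear programme \eqref{eq:V}.
No adaptive design does better (Corollary~\ref{cor:lower}).
\item Let $p_n$ be the posterior persistence probability. Our main result,
Theorem~\ref{thm:bayes}, states that
\[
 \lim_{n\to\infty}\sqrt n\inf_{\text{designs}}\E\min\{p_n,1-p_n\}
 =\sqrt{\frac2\pi}\int_{\{\lambda_*=0\}}V\dd\varsigma ,
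\]
where $\varsigma$ is the measure induced by the prior on the threshold. The
design in (i) attains the limit.
\item Under this design, a Bernstein--von Mises theorem for $\lambda_*$ holds in
prior mean, with no condition on the regularity of the Gaussian prior
(Theorem~\ref{thm:bvm}).
\item For short windows we compute $V$ and the optimal allocations
(Theorem~\ref{thm:short}). Both depend qualitatively on whether $\kappa$ is
known.
\end{enumerate}

Several tools are classical: the ground-state transform \cite{Davies}, one-step
estimation \cite[Chapter~25]{vdV}, and Elfving's duality. Two-stage designs and
efficiency bounds under adaptive sampling have been developed for treatment
effects \cite{HHK,Armstrong}. The proof of (iii) combines the integration by
parts behind the van Trees inequality \cite{GL} with Stein's equation, which was
applied to parametric posteriors in \cite{FGRS}.

Section~\ref{sec:model} sets up the model and the designs, and
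Section~\ref{sec:stability} contains the deterministic estimates.
Sections~\ref{sec:estimation} and~\ref{sec:bayes} treat estimation and Bayesian
design. Short windows are the subject of Section~\ref{sec:short}.
Section~\ref{sec:discussion} interprets the results and states their limits.
Appendix~\ref{app} completes the duality proof.

\section{Model, parameters, and designs}\label{sec:model}

Let $\Omega\subset\R^d$, $d\le3$, be a bounded connected open set of class $C^2$.
The susceptible and infected densities satisfy
\begin{equation}\label{eq:SIS}
 \partial_tS-d_S\Delta S=-\frac{\beta SI}{S+I}+\gamma I,\qquad
 \partial_tI-d_I\Delta I=\frac{\beta SI}{S+I}-\gamma I,
\end{equation}
with Neumann conditions, $S(0)=S_0$, and $I(0)=\varepsilon u$. Fix $M>1$. The
parameters are \emph{admissible} if $\beta,\gamma,S_0,u\in C(\Ob)$ and
\[
 M^{-1}\le\beta,\gamma,S_0,d_S,d_I\le M,\qquad 0\le u\le M,\qquad
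 \int_\Omega u\ge M^{-1}.
\]
No modulus of continuity is prescribed. Put $q=\beta-\gamma$ and $\kappa=d_I$.
Let $\Theta$ be the set of resulting triples $\theta=(q,\kappa,u)$ in
$\X=C(\Ob)\times\R\times C(\Ob)$. We treat two cases together. In case (U),
$\kappa$ is unknown. In case (K), it has a fixed known value, and the factor
$\R$ is dropped from $\X$.

Observations are made in a window $[t_0,t_1]$ with $t_0>0$. We write
$T=t_1-t_0$ and $Q=\Ob\times[t_0,t_1]$. Time integrals without limits are taken
over the window. Unless stated otherwise, constants $c,C>0$ depend only on
$\Omega,M,t_0,t_1$.

\subsection{The threshold and the low-prevalence limit}

Let $L=\kappa\Delta+q$ with Neumann conditions. Denote its principal eigenvalue
by $\lambda=\lambda_*(\theta)$ and its positive $L^2$-normalized eigenfunction
by $\phi$. Set $i(t)=i_\theta(t)=e^{tL}u$. We use the following facts:
$\Rzero-1$ and $\lambda_*$ have the same sign \cite{ABLN}, and, uniformly over
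admissible parameters and $0<\varepsilon\le1$,
\begin{equation}\label{eq:low}
 \sup_Q|\varepsilon^{-1}I-i_\theta|\le C\varepsilon .
\end{equation}
See \cite[Theorems~2.2 and~5.1]{Duong}. The constant in the proof of the latter
depends on the initial data only through $\inf S_0$ and $\sup u$.

Let $\D$ be the space of $f\in\bigcap_{p<\infty}W^{2,p}(\Omega)$ with
$\Delta f\in C(\Ob)$ and $\partial_\nu f=0$, normed by
$\|f\|_\infty+\|\Delta f\|_\infty$. It is the domain of the Neumann Laplacian on
$C(\Ob)$, which generates a strongly continuous analytic semigroup
\cite[Section~3.1]{Lunardi}. It embeds compactly in $C^1(\Ob)$ and is closed
under products and composition with smooth functions.

\begin{lemma}\label{lem:bounds}
There is $\delta_0>0$ such that the following hold uniformly on the
$\delta_0$-neighbourhood $\Theta^+$ of $\Theta$ and for $t\in[t_0,t_1]$. The
functions $\phi$ and $i(t)$, and the gap between the two largest eigenvalues of
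$L$, are at least $c$. The functions $\phi$ and $\partial_t^mi(t)$, for each
fixed $m\ge0$, are bounded in $\D$.
\end{lemma}

\begin{proof}
The two-sided bounds on $\phi$ and the gap are
\cite[Proposition~5.9 and Appendix~A]{Duong}, and
$\kappa\Delta\phi=(\lambda-q)\phi$. Positivity of the Neumann heat kernel gives
$i\ge c$ on $\Theta$, and this survives a small perturbation. The identity
$\partial_t^mi=e^{tL/2}L^me^{tL/2}u$, the spectral theorem, and
$L^2$--$L^\infty$ smoothing bound $\partial_t^mi$ in $C(\Ob)$. Finally,
$\kappa\Delta\partial_t^mi=\partial_t^{m+1}i-q\partial_t^mi$.
\end{proof}

By perturbation theory, $\theta\mapsto\lambda_*(\theta)$ and
$\theta\mapsto i_\theta\in C^2([t_0,t_1];C(\Ob))$ are continuously
differentiable, with derivatives bounded on $\Theta^+$. For a direction
$\eta=(\delta q,\delta\kappa,\delta u)$, put $k=\delta\kappa/\kappa$ and
$h=\delta q-kq$, so that $L$ varies by $kL+h$. In case (K), $k=0$. The
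derivatives are
\[
 \dot\lambda_\theta[\eta]=\int_\Omega h\phi^2+k\lambda,\qquad
 \dot\imath_\theta[\eta](t)=e^{tL}\delta u
 +\int_0^te^{(t-r)L}\bigl(hi(r)\bigr)\dd r+kt\,\partial_ti(t).
\]
A \emph{tangent} is any mild solution $z\in C(Q)$, on the window, of
\begin{equation}\label{eq:tangent}
 \partial_tz=Lz+hi+k\,\partial_ti .
\end{equation}
The range of $e^{t_0L}$ contains all eigenfunctions and is dense in $C(\Ob)$.
Hence every tangent is a uniform limit of derivatives
$\dot\imath_\theta[\eta]$ with the same $(h,k)$.

\subsection{Observations and the design constant}

A \emph{design} of size $n$ chooses probability measures $\xi_1,\dots,\xi_n$ on
$Q$ in succession. Each choice may depend measurably on earlier observations and
on auxiliary randomization, which is recorded with the data. The uniform measure
on a region times a reporting interval is the main example, and point masses are
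allowed. Given the past, the $j$th observation is
\[
 Y_j\sim\operatorname{Poisson}(m_j)\quad\text{or}\quad Y_j\sim N(m_j,1),
 \qquad m_j=\varepsilon^{-1}\int_QI\dd\xi_j .
\]
The Gaussian model has the noise scaling of \cite{Duong}. Put
$\sigma(m)=\sqrt m$ in the Poisson model, $\sigma(m)=1$ in the Gaussian model,
and $\sigma_\theta=\sigma(i_\theta)$. We assume throughout that
\begin{equation}\label{eq:regime}
 \varepsilon=\varepsilon_n,\qquad\sqrt n\,\varepsilon_n\to0 .
\end{equation}
In the \emph{limiting experiment}, $i_\theta$ replaces $I/\varepsilon$. By
\eqref{eq:low}, the chain rule for relative entropy, and Pinsker's inequality,
the laws of the data in the two experiments satisfy
\begin{equation}\label{eq:TV}
 d_\TV\le C\sqrt n\,\varepsilon_n\to0,
\end{equation}
uniformly over designs and admissible parameters.

The \emph{design constant} is
\begin{equation}\label{eq:V}
 V(\theta)=\sup\bigl\{\dot\lambda_\theta[\eta]:\ \eta\in\X,\
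 |\dot\imath_\theta[\eta]|\le\sigma_\theta\text{ on }Q\bigr\}.
\end{equation}
It is the largest first-order change in $\lambda_*$ that moves no observation by
more than one standard deviation. A \emph{gradient} at $\theta$ is a finite
signed measure $\psi$ on $Q$ such that
$\int\dot\imath_\theta[\eta]\dd\psi=\dot\lambda_\theta[\eta]$ for all $\eta$.
Equivalently, $\int z\dd\psi=\int h\phi^2+k\lambda$ for all tangents. Its
\emph{cost} is $\int\sigma_\theta\dd|\psi|$, which is at least $V(\theta)$.

In case (U) we call $\theta$ \emph{regular} if $u$ is not a multiple of $\phi$.
In case (K) every $\theta$ is regular.

\section{Analysis of the threshold as a function of prevalence}
\label{sec:stability}

\subsection{Gradients in ground-state variables}

Set
\[
 a=\phi^2,\quad U=i/\phi,\quad b=i^2,\quad g=\partial_t\log i,\quad
 \A=\kappa a^{-1}\dv(a\nabla\,\cdot\,)=\phi^{-1}(L-\lambda)\phi .
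\]
Both $i$ and $\partial_ti$ solve the linear equation, so
\begin{equation}\label{eq:identities}
 U_t=(\A+\lambda)U=gU,\qquad b\,g_t=\kappa\dv(b\nabla g).
\end{equation}
The mean $\overline U=\int_\Omega aU$ satisfies $\overline U_t=\lambda\overline U$.
With $\rho=\rho(\theta)=\max_t\|\A U(t)\|_{L^2}$, the Poincar\'e inequality gives
\begin{equation}\label{eq:poincare}
 \|U(t)-\overline U(t)\|_{H^1}\le C\rho .
\end{equation}
If $u$ is not a multiple of $\phi$, injectivity of $e^{tL}$ shows that $U(t)$ is
never constant. Then $\rho>0$, and $g_t(t)\not\equiv0$ for every $t$. Indeed,
$g_t(t)\equiv0$ would make $g(t)$ constant and $i(t)$ a positive eigenfunction.

For $F\in C_c^1((t_0,t_1);\D)$, define
$\psi_F=-\phi(\partial_t+\A+\lambda)F=-(\partial_t+L)(\phi F)$.
Testing \eqref{eq:tangent} with $\phi F$ gives
$\int_Q\psi_Fz=\int_QaF(hU+kU_t)$. Thus $\psi_F$ is a gradient exactly when
\begin{equation}\label{eq:weight}
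 \int FU\dd t=1\ \text{ on }\Ob,\qquad\text{and, in case (U),}\qquad
 \int_QaFU_t=\lambda .
\end{equation}
We then call $F$ a \emph{weight} at $\theta$. Given the first condition, the
second is equivalent to $\int_Qa\nabla F\cdot\nabla U=0$. We put
\[
 \|F\|_\theta=\|F\|_{C^1([t_0,t_1];\D)}+\rho^{-1}\|\nabla F\|_{L^2(Q)},
\]
with $0/0=0$. The second term is omitted in case (K). Fix a nonnegative
$\chi\in C_c^\infty(t_0,t_1)$ with integral one.

\begin{lemma}\label{lem:weight}
There is $C_0$ such that every $\theta\in\Theta^+$ has a weight with
$\|F\|_\theta\le C_0$. Moreover, $c\le V(\theta)\le C$.
\end{lemma}

\begin{proof}
In case (K) take $F=\chi/U$. In case (U), let $y(t)$ be the mean-zero solution
of the Neumann problem $\kappa\dv(b\nabla y)=a(1-U/\overline U)$, whose
right-hand side has integral zero. By \eqref{eq:identities},
\[
 \int_\Omega b\,y\,g_t=\int_\Omega ag\,(1-U/\overline U)=\int_\Omega ag-\lambda .
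\]
Put $F=[\chi+\partial_t(\chi U^2y)]/U$. Then $\int FU\dd t=1$, and $aU^2=b$
gives
\[
 \int_QaFU_t=\int_Q\chi ag-\int_Q\chi b\,y\,g_t=\lambda .
\]
Lemma~\ref{lem:bounds} and elliptic regularity bound $y$ and its time
derivatives in $\D$. Since $\partial_t(U/\overline U)=\A U/\overline U$, the
energy estimate and \eqref{eq:poincare} give
$\|y\|_{H^1}+\|y_t\|_{H^1}\le C\rho$. Hence $\|\nabla F\|_{L^2(Q)}\le C\rho$.

The cost of $\psi_F$ bounds $V$ from above. The direction $\eta=(1,0,0)$ has
$\dot\lambda_\theta[\eta]=1$ and $\dot\imath_\theta[\eta]=ti$, which bounds $V$
from below.
\end{proof}

\subsection{Lipschitz stability and the quadratic remainder}

In this subsection primes mark quantities belonging to a second parameter
$\theta'$. We measure the change in prevalence by
\[
 \Ed=\Ed(\theta,\theta')=\|i'-i\|_{C^2([t_0,t_1];L^2(\Omega))},
\]
a norm that contains no spatial derivative.

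\begin{theorem}\label{thm:lipschitz}
For all $\theta,\theta'\in\Theta^+$,
\[
 |\lambda'-\lambda|+\rho(\theta)|\kappa'-\kappa|+\|\phi'-\phi\|_{L^2}
 +\max_t\|U'(t)-U(t)\|_{H^1}\le C\Ed .
\]
\end{theorem}

\begin{proof}
Fix $t$. The functions $b,g,g_t$ differ from their primed versions by $O(\Ed)$
in $L^2$. For $\zeta\in H^2$ with $\partial_\nu\zeta=0$,
\[
 \int_\Omega(b'\nabla g'-b\nabla g)\cdot\nabla\zeta
 =\int_\Omega(b'-b)\nabla g\cdot\nabla\zeta-\int_\Omega(g'-g)\dv(b'\nabla\zeta)
 =O(\Ed\|\zeta\|_{H^2}).
\]
Divide the second equation in \eqref{eq:identities} by $\kappa$, test with
$\zeta$, and subtract the primed version. This gives
$|\kappa'-\kappa|\,|\int g\dv(b\nabla\zeta)|\le C\Ed\|\zeta\|_{H^2}$.
Let $\overline g$ be the spatial mean of $g$, and choose $\zeta$ of mean zero
with $\dv(b\nabla\zeta)=g-\overline g$. We obtain
$|\kappa'-\kappa|\,\|g-\overline g\|_{L^2}\le C\Ed$.
Since $\int aU(g-\lambda)=0$, we have
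$|\overline g-\lambda|\le C\|g-\overline g\|_{L^2}$. As $\A U=(g-\lambda)U$, it
follows that $\rho|\kappa'-\kappa|\le C\Ed$.

Next consider the form
$\mathfrak q(v,w)=\int_\Omega b\,(gvw-\kappa\nabla v\cdot\nabla w)$ on $H^1$. It
is the form of $L$ evaluated at $(iv,iw)$. In $L^2(b\dd x)$ it therefore has the
spectrum of $L$, and its normalized principal eigenfunction is $f=1/U$. We have
$\|f\|_{C^1}\le C$ and $\|\nabla f\|_{L^2}\le C\rho$. Comparing coefficients
and using the bound on $\rho|\kappa'-\kappa|$, we find
\begin{equation}\label{eq:residual}
 \Bigl|\mathfrak q'(f,w)-\lambda\int_\Omega b'fw\Bigr|\le C\Ed\|w\|_{H^1},
 \qquad w\in H^1 .
\end{equation}
The choice $w=f$ gives $\lambda'\ge\lambda-C\Ed$. Exchanging the parameters
yields $|\lambda'-\lambda|\le C\Ed$.

Write $f=\alpha f'+w$ with $\int b'f'w=0$. Then $\alpha>0$. The spectral gap,
ellipticity, and \eqref{eq:residual} give
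\[
 c\|w\|_{H^1}^2\le\lambda'\int_\Omega b'w^2-\mathfrak q'(w,w)
 =\lambda'\int_\Omega b'fw-\mathfrak q'(f,w)\le C\Ed\|w\|_{H^1}.
\]
Also $\alpha^2+\int b'w^2=\int b'f^2=1+O(\Ed)$. Hence
$\|f-f'\|_{H^1}\le C\Ed$. The remaining bounds follow from $U'-U=(f-f')UU'$ and
$\phi'-\phi=i'f'-if$.
\end{proof}

\begin{theorem}[Quadratic remainder]\label{thm:remainder}
For all $\theta,\theta'\in\Theta^+$ and every weight $F$ at $\theta$ with
$\|F\|_\theta<\infty$,
\[
 \Bigl|\lambda'-\lambda-\int_Q\psi_F\,(i'-i)\Bigr|\le C\|F\|_\theta\,\Ed^2 .
\]
\end{theorem}

\begin{proof}
Define
\[
 B(W)=\int_Qa\,(-F_tW+\kappa\nabla F\cdot\nabla W-\lambda FW)=\int_Q\psi_F\phi W .
\]
Define $B'$ by the first integral, with $a',\kappa',\lambda'$ and the same $F$.
The equation for $U'$ gives $B'(U')=0$.

Let $J=\kappa\int aF\nabla U\dd t$. This vector field is tangent to
$\partial\Omega$, and $|\dv J|\le C\|F\|_\theta$. The first condition in
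\eqref{eq:weight} implies $\int(F\nabla U+U\nabla F)\dd t=0$. Integrating by
parts in time, we obtain the pointwise identities
\begin{align*}
 \int\psi_F\,i\dd t&=\int a\,(F\A U-U\A F)\dd t=2\dv J,\\
 \int a\,(-F_tU+\kappa\nabla F\cdot\nabla U-\lambda FU)\dd t
 &=\int a\,(F\A U+\kappa\nabla F\cdot\nabla U)\dd t=\dv J .
\end{align*}
Put $s=\phi'/\phi$ and $W=U'-U$. Since $a'=s^2a$ and
$\int_Qa'FU=\int_\Omega a'=1$, the second identity yields
\[
 B'(U)=\int_\Omega s^2\dv J+(\kappa'-\kappa)\int_Qa'\nabla F\cdot\nabla U
 -(\lambda'-\lambda).
\]
Now $i'-i=(s-1)i+\phi W+(\phi'-\phi)W$ and $B(W)=(B-B')(W)-B'(U)$. The
coefficient of $\dv J$ in $\int_Q\psi_F(i'-i)$ is therefore
$2(s-1)-s^2=-(s-1)^2-1$. Moreover, $\int_\Omega\dv J=0$, and
$(\kappa'-\kappa)\int_Qa\nabla F\cdot\nabla U=0$ in both cases. Hence
\begin{align*}
 \int_Q\psi_F(i'-i)-(\lambda'-\lambda)
 ={}&-\int_\Omega(s-1)^2\dv J-(\kappa'-\kappa)\int_Q(a'-a)\nabla F\cdot\nabla U\\
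 &+(B-B')(W)+\int_Q\psi_F(\phi'-\phi)W .
\end{align*}
By Theorem~\ref{thm:lipschitz} and the Cauchy--Schwarz inequality, each term is
$O(\|F\|_\theta\Ed^2)$. In the second term the factor $\kappa'-\kappa$ is paired
with $\|\nabla U\|_{L^2}\le C\rho$. In the third it is paired with
$\|\nabla F\|_{L^2(Q)}\le\rho\|F\|_\theta$.
\end{proof}

\subsection{Duality}

The next result is a form of Elfving's theorem. Its second part is needed
because optimal gradients can be singular measures, whereas
Theorem~\ref{thm:remainder} applies to weights.

\begin{theorem}\label{thm:duality}
For every $\theta\in\Theta$ there is a gradient of cost $V(\theta)$. If $\theta$
is regular, then $V(\theta)$ is also the infimum of the cost of $\psi_F$ over
weights $F$.
\end{theorem}

The proof is in Appendix~\ref{app}. If $\psi$ is a gradient of cost $V(\theta)$,
we call the probability measure $\sigma_\theta|\psi|/V(\theta)$ an
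\emph{optimal allocation}.

At a regular $\theta$, any $F\in C_c^1((t_0,t_1);\D)$ can be corrected to the
weight
\begin{equation}\label{eq:correction}
 F-\frac{\chi e}{U}+\alpha F_*,\qquad e=\int FU\dd t-1,\qquad
 F_*=\frac{\partial_t(\chi g_t)}{U}.
\end{equation}
In case (K) we take $\alpha=0$. In case (U) we have $\int F_*U\dd t=0$ and
$\int_QaF_*U_t=-\int_Qa\chi g_t^2\ne0$, so the second condition in
\eqref{eq:weight} determines $\alpha$.

\begin{lemma}\label{lem:usc}
Let $\theta\in\Theta$ be regular and $\delta>0$. There are $r,K>0$ such that
every $\theta'\in\Theta$ with $\Ed(\theta,\theta')<r$ has a weight $F$ with
$\|F\|_{\theta'}\le K$ and cost at most $V(\theta)+\delta$.
\end{lemma}

\begin{proof}
Take a weight $F$ at $\theta$ of cost less than $V(\theta)+\delta$, and any
sequence with $\Ed(\theta,\theta_n)\to0$. Theorem~\ref{thm:lipschitz} gives
$\kappa_n\to\kappa$ and $\lambda_n\to\lambda$. Together with
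Lemma~\ref{lem:bounds} and compactness, it also gives $\phi_n\to\phi$ and
$\partial_t^mU_n\to\partial_t^mU$ in $C^1(\Ob)$, uniformly in $t$. Since
\[
 \kappa_n\Delta U_n=\partial_tU_n-\lambda_nU_n
 -2\kappa_n\nabla\log\phi_n\cdot\nabla U_n,
\]
the convergence of $\partial_t^mU_n$ holds in $\D$. In particular
$\rho(\theta_n)\to\rho(\theta)$. The correction \eqref{eq:correction} of $F$ at
$\theta_n$ therefore converges to $F$ in $C^1([t_0,t_1];\D)$. The coefficients
of $\A_n$ converge uniformly, so the corresponding gradients converge uniformly
to $\psi_F$. As the sequence was arbitrary, the claim follows.
\end{proof}

\section{Efficient estimation under adaptive designs}\label{sec:estimation}

\subsection{A two-stage design}

Let $n_1=\lceil n/\log n\rceil$ and $n_2=n-n_1$. We describe the design with
point observations. Each point may be replaced by a region and an interval of
diameter at most $1/n$ that contain it. This changes the means by
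$O(n^{-1}+\varepsilon)$ and does not affect the proofs.

\emph{First stage.} Observe at independent uniform points $X_1,\dots,X_{n_1}$
of $Q$. Consider products of Neumann eigenfunctions of $-\Delta$ with eigenvalue
at most $n^{2/7}$ and polynomials in $t$ of degree at most $n^{1/100}$. Let
$\Pi(\cdot,\cdot)$ be the kernel of the orthogonal projection $\Pi$ of $L^2(Q)$
onto their span, and put
\[
 \tilde\imath=\frac{|Q|}{n_1}\sum_{j\le n_1}Y_j\,\Pi(\cdot,X_j).
\]
Let $\hat\theta$ be the first element of a fixed dense sequence in $\Theta$ that
minimises $\|i_\theta-\tilde\imath\|_{L^2(Q)}$ to within $1/n$. Write
$\hat\imath=i_{\hat\theta}$.

\emph{Second stage.} Among weights at $\hat\theta$ with
$\|F\|_{\hat\theta}\le C_0+\log n$, choose one that minimises the cost to within
$1/n$. The choice is measurable because $\hat\theta$ takes countably many
values. Denote the gradient by $\hat\psi$ and its cost by $\hat V$.
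Lemma~\ref{lem:weight} gives $c\le\hat V\le C$. Observe at $n_2$ independent
points with density $\hat\xi=\sigma_{\hat\theta}|\hat\psi|/\hat V$, and set
\begin{equation}\label{eq:estimator}
 \hat\lambda=\lambda_*(\hat\theta)+\frac{\hat V}{n_2}\sum_{j>n_1}
 \sgn\hat\psi(X_j)\,\frac{Y_j-\hat\imath(X_j)}{\sigma_{\hat\theta}(X_j)} .
\end{equation}

\begin{theorem}\label{thm:estimator}
Let the data come from \eqref{eq:SIS} under the two-stage design.
\begin{enumerate}[label=(\alph*),nosep]
\item Uniformly over admissible parameters, $\E(\hat\lambda-\lambda_*)^2\le C/n$
for all large $n$.
\item Along every sequence of admissible parameters,
$\sqrt n\,(\hat\lambda-\lambda_*(\theta_n))/\hat V$ converges in law to $N(0,1)$.
\item If moreover $\theta_n\to\theta$ in $\X$ and $\theta\in\Theta$ is regular,
then, in probability,
\begin{equation}\label{eq:Vhat}
 \hat V\to V(\theta),\qquad
 \int_Q\hat\psi\,\dot\imath_\theta[\eta]\to\dot\lambda_\theta[\eta]
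 \quad\text{for every }\eta\in\X .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\theta_n$ be the true parameter and $i=i_{\theta_n}$. We have
$\E\tilde\imath=\Pi(I/\varepsilon)$. By Lemma~\ref{lem:bounds} with $m=30$,
polynomial approximation, and \eqref{eq:low}, this lies within $Cn^{-2/7}$ of $i$
in $L^2(Q)$.

The diagonal heat kernel bound \cite{Davies} at time $n^{-2/7}$ and the supremum
bound for Legendre polynomials give $\Pi(X,X)\le Cn^{3/7+1/50}$. The $Y_j$ have
bounded fourth moments. The fourth moment inequality for independent sums in a
Hilbert space thus gives
$\E\|\tilde\imath-\E\tilde\imath\|_{L^2}^4\le Cn^{6/7+1/25}n_1^{-2}\le Cn^{-1.1}$.
By the choice of $\hat\theta$, also
$\E\|\hat\imath-i\|_{L^2}^4\le Cn^{-1.1}$.

Interpolate in time between $L^2$ and $H^{60}$, using Lemma~\ref{lem:bounds} and
$H^3\subset C^2$. For $\hat\Ed=\Ed(\hat\theta,\theta_n)$ this gives
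$\hat\Ed\le C\|\hat\imath-i\|_{L^2}^{0.95}$, and hence
\begin{equation}\label{eq:pilot}
 \E\,\hat\Ed^4\le Cn^{-1.04}.
\end{equation}
The prevalences are uniformly Lipschitz on $Q$, so also
$\sup_Q|\hat\imath-i|\to0$ in probability.

Condition on the first stage. The mean of $\hat\lambda$ is then
\[
 \lambda_*(\hat\theta)+\int_Q\hat\psi\,(I/\varepsilon-\hat\imath)
 =\lambda_*(\theta_n)+O(\hat\Ed^2\log n)+O(\varepsilon),
\]
by Theorem~\ref{thm:remainder} at $\hat\theta$, by \eqref{eq:low}, and because
$\|\hat\psi\|_{L^1}\le C$. By \eqref{eq:pilot} and \eqref{eq:regime}, this bias
is $o(n^{-1/2})$ in root mean square. The summands in \eqref{eq:estimator} are
conditionally independent and identically distributed. Their fourth moments are
bounded, and their variance tends to one in probability. This proves (a), and
Lyapunov's central limit theorem gives (b).

For (c), $\Ed(\theta,\hat\theta)\to0$ in probability, so Lemma~\ref{lem:usc}
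gives $\hat V\le V(\theta)+o_P(1)$. Apply Theorem~\ref{thm:remainder} at
$\hat\theta$ to $\theta_n$ and to $\theta_n+s\eta\in\Theta^+$, where
$s=n^{-1/4}$, and subtract:
\[
 \lambda_*(\theta_n+s\eta)-\lambda_*(\theta_n)
 =\int_Q\hat\psi\,(i_{\theta_n+s\eta}-i_{\theta_n})
 +O\bigl((\hat\Ed^2+s^2)\log n\bigr).
\]
Division by $s$ yields the second limit in \eqref{eq:Vhat}. If
$|\dot\imath_\theta[\eta]|\le\sigma_\theta$, that limit shows
$\dot\lambda_\theta[\eta]\le\hat V+o_P(1)$. Choosing $\eta$ nearly optimal in
\eqref{eq:V} completes the proof.
\end{proof}

\begin{remark}\label{rem:rates}
Nothing comparable holds for $q$. For $\theta$ interior to $\Theta$ and small
$\delta$, the potentials $q+\delta\cos(jx_1)$ stay a fixed $L^2$ distance from
$q$ and converge to it weakly$^*$. By compactness and the
variation-of-constants formula, their prevalences converge to $i_\theta$
uniformly on $Q$. Hence no design admits an estimator of $q$ that is uniformly
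consistent in $L^2$.
\end{remark}

\begin{remark}\label{rem:allocation}
In the setting of (c), $\hat\xi$ approaches the set of optimal allocations
weakly, in probability. Indeed, along subsequences \eqref{eq:Vhat} holds almost
surely for a countable dense set of directions. Every weak limit $\psi$ of
$\hat\psi$ is then a gradient of cost at most $V(\theta)$, hence exactly
$V(\theta)$. No mass cancels in the limit, so $|\hat\psi|\to|\psi|$.
\end{remark}

\subsection{A lower bound for all designs}

Let $\Phi$ be the standard normal distribution function.

\begin{lemma}\label{lem:testing}
Let $s>0$ and $\theta_n^\pm\in\Theta$. Suppose that
$\sqrt n\,|i_{\theta_n^+}-i_{\theta_n^-}|\le(2s+o(1))\sigma_{\theta_n^-}$
uniformly on $Q$. For any designs and any tests between $\theta_n^+$ and
$\theta_n^-$, the sum of the two error probabilities is at least
$2\Phi(-s)+o(1)$.
\end{lemma}

\begin{proof}
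By \eqref{eq:TV} we may work in the limiting experiment. Fix $s_1>s$. Let
$m_j^\pm$ be the two conditional means of $Y_j$, and put
$\alpha_j=(m_j^+-m_j^-)/\sigma(m_j^-)$. Concavity of $\sigma$ gives
$\alpha_j^2\le4s_1^2/n$ for large $n$.

We make the total information deterministic by adding Gaussian observations,
as in \cite{Armstrong}. At step $j$ reveal a conditionally independent normal
variable $G_j$ of variance one. Its mean is $0$ under $\theta_n^-$ and
$\beta_j=(4s_1^2/n-\alpha_j^2)^{1/2}$ under $\theta_n^+$. This can only make
testing easier. The means $m_j^\pm$ lie in a compact subset of $(0,\infty)$.
Under $\theta_n^-$, Taylor expansion of the log-likelihood ratio gives
\[
 \log\Lambda_n=\sum_{j\le n}\Bigl(\alpha_j\frac{Y_j-m_j^-}{\sigma(m_j^-)}
 +\beta_jG_j\Bigr)-2s_1^2+o_P(1).
\]
The summands are martingale differences with conditional variance $4s_1^2/n$ and
conditional fourth moment $O(n^{-2})$. By the martingale central limit theorem
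\cite[Corollary~3.1]{HH}, $\log\Lambda_n$ converges in law to
$N(-2s_1^2,4s_1^2)$. The sum of the errors is at least $\E\min\{1,\Lambda_n\}$,
which tends to $2\Phi(-s_1)$. Let $s_1\downarrow s$.
\end{proof}

\begin{corollary}\label{cor:lower}
Let $\theta$ be interior to $\Theta$. Suppose that some designs and estimators
$\tilde\lambda$ satisfy
$\sqrt n(\tilde\lambda-\lambda_*(\theta_n))\to N(0,v^2)$ in law along
$\theta_n=\theta+\eta/\sqrt n$, for every $\eta\in\X$. Then $v\ge V(\theta)$.
\end{corollary}

\begin{proof}
Let $\eta$ be feasible in \eqref{eq:V} with $\dot\lambda_\theta[\eta]>0$. Test
between $\theta\pm\eta/\sqrt n$ using the sign of
$\tilde\lambda-\lambda_*(\theta)$. Lemma~\ref{lem:testing} gives
$\Phi(-\dot\lambda_\theta[\eta]/v)\ge\Phi(-1)$, that is,
$v\ge\dot\lambda_\theta[\eta]$.
\end{proof}

\section{The Bayesian design problem}\label{sec:bayes}

In this section $\E$ without a subscript includes integration over the prior.
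The posterior mean minimises quadratic risk. Theorem~\ref{thm:estimator}(a)
therefore gives
\[
 \E\operatorname{Var}(\lambda_*\mid\text{data})\le C/n
\]
under the two-stage design, for \emph{every} prior on the admissible set. For
exact constants we use Gaussian fields with bounded links, as in
\cite[Section~4.3]{Duong}.

\subsection{Priors and the threshold measure}

\begin{assumption}\label{ass:prior}
The components of $\omega=(\omega_q,\omega_\kappa,\omega_u)\in\X$ are
independent Gaussian elements with full support. The parameter $\theta$ is
obtained by applying to each component a link
$x\mapsto x_-+(x_+-x_-)/(1+e^{-x})$ with $x_-<x_+$. The ranges are such that
$\theta\in\Theta$, and the range $(q_-,q_+)$ of $q$ contains zero. Given
$\theta$, the remaining admissible parameters have an arbitrary law.
\end{assumption}

We regard $\lambda_*$, $i$, and $V$ as functions of $\omega$, and write $\nu_0$
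for the law of $\omega$. Its Cameron--Martin space $\mathcal H$ is dense in
$\X$. For $0\ne e\in\mathcal H$ we can write $\omega=\omega^\perp+\tau e$, where
$\tau$ is independent of $\omega^\perp$ and has a normal density $\gamma_e$
\cite{Bogachev}. The derivative of the link map is an isomorphism of $\X$. Hence,
for a countable dense subset $\mathcal H_0$ of $\mathcal H$,
\begin{equation}\label{eq:Vlatent}
 V(\omega)=\sup\{\partial_e\lambda_*(\omega):\ e\in\mathcal H_0,\
 |\partial_ei|<\sigma(i)\text{ on }Q\}.
\end{equation}
In particular $V$ is Borel measurable.

By density there is $e_0=(e_q,0,0)\in\mathcal H$ with $e_q\ge1$. Along each line
$\omega^\perp+\R e_0$, the eigenvalue increases from $q_-$ to $q_+$, with
$\partial_{e_0}\lambda_*\ge c\exp(-\|\omega_q\|_\infty)$. Here constants may
depend on the prior. Given $\omega^\perp$, the eigenvalue thus has a continuous
density on $(q_-,q_+)$, and
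\begin{equation}\label{eq:density}
 p(\,\cdot\mid\omega^\perp)=\gamma_{e_0}(\tau)/\partial_{e_0}\lambda_*
 \le C\exp\|\omega_q^\perp\|_\infty .
\end{equation}
The bound is integrable by Fernique's theorem. Let $\omega_*$ be the point of
the line at which $\lambda_*=0$. For bounded continuous $f$, dominated
convergence gives
\begin{equation}\label{eq:surface}
 \lim_{r\downarrow0}\frac1{2r}\int_{\{|\lambda_*|<r\}}f\dd\nu_0
 =\E\bigl[f(\omega_*)\,p(0\mid\omega^\perp)\bigr]=:\int f\dd\varsigma .
\end{equation}
This defines a finite nonzero measure $\varsigma$ on $\{\lambda_*=0\}$.

Both $\nu_0$ and $\varsigma$ are carried by regular parameters. Under either
measure, $\omega_u$ has its prior law and is independent of $(q,\kappa)$. Its
values at two distinct points have a density on $\R^2$, whereas the condition
$u\in\R\phi$ confines them to a smooth curve.

\subsection{The optimal posterior uncertainty}

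Let $p_n$ be the posterior probability of $\{\Rzero>1\}$ in the nonlinear model.
We judge a design by
\[
 \mathfrak R_n=\E\min\{p_n,1-p_n\}.
\]
This equals the least probability of a wrong decision about persistence that
any rule can achieve with the design.

\begin{theorem}[Optimal design]\label{thm:bayes}
Under Assumption~\ref{ass:prior}, every sequence of designs satisfies
\[
 \liminf_{n\to\infty}\sqrt n\,\mathfrak R_n\ge\sqrt{2/\pi}\int V\dd\varsigma .
\]
For the two-stage design, $\sqrt n\,\mathfrak R_n$ converges to the right-hand
side.
\end{theorem}

\begin{proof}
For a decision rule, let $\mathrm{err}_n(\omega)$ be the probability of a wrong
decision given $\omega$.

\emph{Upper bound.} Use the two-stage design and decide by the sign of
$\hat\lambda$. Let $\omega_{n,x}$ be the point of $\omega^\perp+\R e_0$ at which
$\lambda_*=x/\sqrt n$. Then
\[
 \sqrt n\,\mathfrak R_n\le\E\int_{\sqrt nq_-}^{\sqrt nq_+}
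 \mathrm{err}_n(\omega_{n,x})\,p(x/\sqrt n\mid\omega^\perp)\dd x .
\]
Theorem~\ref{thm:estimator}(a) gives
$\mathrm{err}_n(\omega_{n,x})\le\min\{1,C/x^2\}$. Since
$\omega_{n,x}\to\omega_*$, parts (b) and (c) give
$\mathrm{err}_n(\omega_{n,x})\to\Phi(-|x|/V(\omega_*))$ almost everywhere. They
apply whatever the values of the remaining parameters. We conclude by
\eqref{eq:density}, dominated convergence, and
$\int_\R\Phi(-|x|/V)\dd x=\sqrt{2/\pi}\,V$.

\emph{Lower bound.} Fix designs, decision rules, and $\delta>0$. For
$e\in\mathcal H_0$ and $v>0$, the conditions
\begin{equation}\label{eq:open}
 \partial_e\lambda_*>v,\qquad|\partial_ei|<\sigma(i)\ \text{ on }Q
\end{equation}
define an open set of $\omega$. By \eqref{eq:Vlatent} and inner regularity of
$\varsigma$, there are finitely many disjoint compact sets $K_l$ and pairs
$(e_l,v_l)$ such that \eqref{eq:open} holds on $K_l$ and
$\sum_lv_l\,\varsigma(K_l)\ge\int V\dd\varsigma-\delta$. Enclose the $K_l$ in
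disjoint open sets $O_l$ on which \eqref{eq:open} still holds. Dropping the
index, it suffices to prove
\begin{equation}\label{eq:local}
 \liminf_{n\to\infty}\sqrt n\int_O\mathrm{err}_n\dd\nu_0
 \ge\sqrt{2/\pi}\;v\,\varsigma(K).
\end{equation}

Decompose $\omega=\omega^\perp+\tau e$. Let $\mathcal Z(\omega^\perp)$ be the set
of $\tau$ for which $\omega\in O$ and $\lambda_*(\omega)=0$. Its points are
isolated. For $\tau\in\mathcal Z$ and $s>0$, the points $\tau\pm s/\sqrt n$
eventually lie on opposite sides of the threshold. By \eqref{eq:open},
Lemma~\ref{lem:testing} applies to them. By \eqref{eq:TV}, averaging over the
remaining parameters does not affect its conclusion. Fatou's lemma and
$\int_0^\infty2\Phi(-s)\dd s=\sqrt{2/\pi}$ give, on each line,
\begin{equation}\label{eq:line}
 \liminf_{n\to\infty}\sqrt n\int\mathbf 1_O\,\mathrm{err}_n\,\gamma_e\dd\tau
 \ge\sqrt{2/\pi}\sum_{\tau\in\mathcal Z}\gamma_e(\tau).
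\end{equation}

Choose a continuous $f$ with $\mathbf 1_K\le f\le1$ whose support has positive
distance from the complement of $O$. There is $r_1>0$ such that any
$\tau$-interval of length $r_1$ meeting the support of $f$ lies in $O$. On such
an interval, the set $\{|\lambda_*|<r\}$ has length at most $2r/v$. Hence
$(2r)^{-1}\int_{\{|\lambda_*|<r\}}f\gamma_e\dd\tau$ is bounded uniformly in $r$
and $\omega^\perp$. As $r\downarrow0$ it converges to
\[
 H(\omega^\perp)=\sum_{\tau\in\mathcal Z}\frac{f\gamma_e}{\partial_e\lambda_*}
 \le\frac1v\sum_{\tau\in\mathcal Z}\gamma_e(\tau).
\]
By \eqref{eq:surface}, $\E H=\int f\dd\varsigma\ge\varsigma(K)$. Integrating
\eqref{eq:line} over $\omega^\perp$ with Fatou's lemma proves \eqref{eq:local}.
\end{proof}

\subsection{The shape of the posterior}

The next theorem is a statement in prior mean. For linear Gaussian regression,
posterior asymptotics with the truth drawn from the prior were studied by Cox
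\cite{Cox}.

\begin{theorem}\label{thm:bvm}
Under Assumption~\ref{ass:prior} and the two-stage design,
\[
 \E\,d_\TV\bigl(\operatorname{Law}(\lambda_*\mid\text{data}),\,
 N(\hat\lambda,\hat V^2/n)\bigr)\to0 .
\]
\end{theorem}

\begin{proof}
Put $Z=\sqrt n(\lambda_*-\hat\lambda)/\hat V$. The expectation equals the total
variation distance between the law of $(Z,\text{data})$ and the product of
$N(0,1)$ with the law of the data. By \eqref{eq:TV}, we may therefore work in the
limiting experiment.

Let $A\subset\R$ depend measurably on the data and on $n$. Stein's equation
\[
 f'(z)-zf(z)=\mathbf 1_A(z)-N(0,1)(A)
\]
has an absolutely continuous solution with $|f|,|f'|\le2$
\cite[Lemma~2.4]{CGS}. We must show that $\E[f'(Z)-Zf(Z)]\to0$.

Let $W_j=(Y_j-i(X_j))/\sigma(i(X_j))$. For $0\ne e\in\mathcal H$, put
$w=\partial_ei/\sigma(i)$. The derivative of the log-likelihood in direction $e$
is $S_e=\sum_jw(X_j)W_j$, and $\E_\omega S_e^2\le C_en$. Set
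\[
 R_e=f'(Z)\,\partial_e\lambda_*/\hat V+f(Z)\,S_e/\sqrt n .
\]
Let $\zeta(\omega)$ be bounded and Lipschitz. Integration by parts in $\tau$,
with $\omega^\perp$ and the data held fixed, gives
\[
 \E[\zeta R_e]=-n^{-1/2}\,\E\bigl[f(Z)\bigl(\partial_e\zeta
 +\zeta\,\partial_\tau\log\gamma_e\bigr)\bigr]\to0 .
\]
Since $\E_\omega|R_e|\le C_e$ uniformly in $\omega$ and $n$, approximation in
$L^1(\nu_0)$ yields
\begin{equation}\label{eq:stein}
 \E[\mathbf 1_B(\omega)R_e]\to0\qquad\text{for every Borel set }B .
\end{equation}

Fix $\delta\in(0,1)$. By \eqref{eq:Vlatent}, all but $\delta$ of the prior mass
is covered by finitely many disjoint Borel sets $B$ of regular parameters, each
with a direction $e$ such that $|w|\le1$ and
$(1-\delta)V\le\partial_e\lambda_*\le V$ on $B$. Fix $\omega\in B$. The proof of
Theorem~\ref{thm:estimator} and $n_1=o(n)$ give
\[
 Z+\frac{S_e}{\sqrt n}
 =\frac1{\sqrt n}\sum_{j>n_1}(w-\sgn\hat\psi)(X_j)\,W_j+o_P(1).
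\]
By \eqref{eq:Vhat}, $\int w\sgn\hat\psi\dd\hat\xi\to\partial_e\lambda_*/V$ in
probability. Hence $\int(w-\sgn\hat\psi)^2\dd\hat\xi\le2\delta+o_P(1)$. All terms
have bounded second moments, so
$\limsup_n\E_\omega|Z+S_e/\sqrt n|\le\sqrt{2\delta}$. Also
$|\partial_e\lambda_*/\hat V-1|\le\delta+o_P(1)$. It follows that
\[
 \limsup_{n\to\infty}\E_\omega|f'(Z)-Zf(Z)-R_e|\le2\delta+2\sqrt{2\delta}.
\]
Integrate over the sets $B$ and use \eqref{eq:stein}. On their complement use
$|f'(Z)-Zf(Z)|\le1$. Letting $\delta\downarrow0$ finishes the proof.
\end{proof}

\section{Optimal designs on short windows}\label{sec:short}

We now fix $\theta$ and $t_0$, and solve \eqref{eq:V} as $T\downarrow0$. We use
the rescaled time $s=(t-t_0)/T\in[0,1]$. With all functions evaluated at $t_0$,
set
\[
 \varpi=\frac{\sigma(i)}{i},\qquad G=\partial_t^2\log i,\qquad
 \Gamma=\max_{\Ob}\frac{|G|}{\varpi},\qquad
 \mathcal I=\kappa\int_\Omega\phi^2\Bigl|\nabla\log\frac i\phi\Bigr|^2 .
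\]
Thus $\varpi$ is the relative noise level, and $\mathcal I$ measures how far the
infection is from its limiting shape. By \eqref{eq:identities},
$\mathcal I=\int_\Omega ag(t_0)-\lambda$. If $u$ is not a multiple of $\phi$,
then $\Gamma$ and $\mathcal I$ are positive.

\begin{theorem}\label{thm:short}
Let $\theta\in\Theta$ be regular and let $T\downarrow0$.
\begin{enumerate}[label=(\alph*),nosep]
\item In case (K), $TV(\theta)\to2\int_\Omega\phi^2\varpi$, and the optimal
allocations converge weakly to
\[
 \frac{\phi^2\varpi\dd x}{\int_\Omega\phi^2\varpi}\otimes
 \bigl(\tfrac12\delta_0+\tfrac12\delta_1\bigr).
\]
\item In case (U), $T^2V(\theta)\to16\,\mathcal I/\Gamma$. Every weak limit of
optimal allocations has the form
\[
 \pi\otimes\bigl(\tfrac14\delta_0+\tfrac12\delta_{1/2}+\tfrac14\delta_1\bigr),
\]
where $\pi$ is a probability measure on the set of maximisers of $|G|/\varpi$.
\end{enumerate}
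\end{theorem}

\begin{proof}
The error terms below are uniform for $T\le1$. Fix $\delta>0$. Smoothing a
rectangle and a triangle gives $\chi_1,\chi_2\in C_c^\infty(0,1)$, each of
integral one, with $\int|\partial_s\chi_1|\le2+\delta$ and
$\int|\partial_s^2\chi_2|\le16+\delta$. Note that
$\sigma(i)\phi/U=\phi^2\varpi+O(T)$ on $Q$.

In case (K), the weight $\chi_1(s)/(TU)$ has cost at most
$(2+\delta)T^{-1}\int\phi^2\varpi+O(1)$. In case (U), density of $\D$ in $L^1$
gives $\zeta\in\D$ with $\int a\zeta G=1$ and
$\int a|\zeta|\varpi\le(1+\delta)/\Gamma$. The function
\[
 F=\bigl[T^{-1}\chi_1(s)+\alpha T^{-2}\zeta\,\partial_s\chi_2(s)\bigr]/U
\]
satisfies \eqref{eq:weight} for some $\alpha=\mathcal I+O(T)$. Its cost is at
most $(16+\delta)(1+\delta)T^{-2}\mathcal I/\Gamma+O(T^{-1})$. Put $p=1$ in case
(K) and $p=2$ in case (U), and denote the claimed limit by $V_0$. We have shown
that $\limsup T^pV\le V_0$.

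A function $z=iw$ is a tangent exactly when $w$ solves
\[
 w_t=\kappa\Delta w+2\kappa\nabla\log i\cdot\nabla w+h+kg
\]
with Neumann conditions. Let $f_0,f_1\in\D$ and $k_0\in\R$, with $k_0=0$ in case
(K). Choose $w(t_0)=f_0$, $k=k_0/T^2$, and $h=f_1/T-kg(t_0)$. The function
\[
 w_0=f_0+sf_1+\tfrac12k_0s^2G
\]
solves this problem up to a bounded residual. The maximum principle gives
$w=w_0+O(T)$. The corresponding derivative of the eigenvalue is
$T^{-1}\int f_1\phi^2-T^{-2}k_0\mathcal I$.

Let $\psi_T$ be a gradient of minimal cost, and regard $m_T=T^pi\psi_T$ as a
measure on $\Ob\times[0,1]$. Then $\int\varpi\dd|m_T|=T^pV(1+O(T))$ is bounded.
Every weak limit $m$ satisfies
\begin{equation}\label{eq:moments}
 \int w_0\dd m=\int_\Omega f_1\phi^2\quad\text{in case (K)},\qquad
 \int w_0\dd m=-k_0\mathcal I\quad\text{in case (U)}.
\end{equation}
Take $w_0=(2s-1)\varpi$ in case (K) and $w_0=-(8s^2-8s+1)G/\Gamma$ in case (U).
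In both cases $|w_0|\le\varpi$ and $\int w_0\dd m=V_0$. Along the convergent
subsequence,
\[
 V_0\le\int\varpi\dd|m|\le\liminf T^pV\le\limsup T^pV\le V_0 .
\]
Hence $T^pV\to V_0$, $|m_T|\to|m|$ along the subsequence, and $m$ is carried by
$\{|w_0|=\varpi\}$.

In case (K) this set is $\Ob\times\{0,1\}$, and \eqref{eq:moments} forces
$m=\phi^2\dd x\otimes(\delta_1-\delta_0)$. In case (U) it is the set of
maximisers of $|G|/\varpi$ times $\{0,\frac12,1\}$. There $m$ annihilates all
$f_0+sf_1$, so $m=m_0\otimes(\delta_0-2\delta_{1/2}+\delta_1)$ for some signed
measure $m_0$. In both cases the limiting allocation is $\varpi|m|/V_0$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:estimator} and Remark~\ref{rem:rates} give a sharp form of the
principle proposed in \cite{Duong}. From the same data and on the same parameter
class, the threshold is learned at the parametric rate, while the rates cannot
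be learned uniformly at all.

By Remark~\ref{rem:allocation}, Theorem~\ref{thm:short} describes what the
two-stage design does when the sample is large and the window is short. Consider
Poisson counts with known diffusivity. The effort is split equally between the
two ends of the window, with spatial density proportional to $\phi^2/\sqrt i$.
This favours places that matter for persistence and still have few cases. Once
the profile has settled to $\phi$, the density is proportional to $\phi^{3/2}$.

With unknown diffusivity, most of the effort is spent on separating movement
from growth. The design does this by measuring the curvature in time of $\log i$
where it is largest relative to the noise. The sample size for a given accuracy
is proportional to $V^2$. It is therefore of order $T^{-4}$, compared with
$T^{-2}$ when mobility is known. This quantifies the value of independent
mobility data early in an outbreak.

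\medskip
\noindent\textbf{Concluding remarks.}\enspace
The results have three limits. First, \eqref{eq:regime} keeps saturation below
the statistical error. At higher prevalence $\beta$ and $S_0$ become further
nuisance parameters, and we do not determine the optimal constant there. Second,
the sampling effort is assumed known. The passive case reports discussed at the
end of \cite{Duong} carry a spatial factor that involves the unknown recovery
rate, and they are not covered. Third, Theorem~\ref{thm:bvm} holds in prior mean
and makes no claim about the posterior at a prescribed truth. The intervals from
Theorem~\ref{thm:estimator}(b), in contrast, have the correct asymptotic
coverage at every admissible truth.

\appendix
\section{Proof of the duality theorem}\label{app}

By \eqref{eq:V} and Lemma~\ref{lem:weight}, the map
$\dot\imath_\theta[\eta]\mapsto\dot\lambda_\theta[\eta]$ is a well-defined
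linear functional. Its norm is $V=V(\theta)$ when $C(Q)$ is normed by
$\sup_Q|z|/\sigma_\theta$. The Hahn--Banach and Riesz theorems give a gradient
$\psi$ of cost $V$. Assume now that $\theta$ is regular. We approximate $\psi$
by weights.

\emph{Smoothing in space.} Let $P_r=e^{r\A}$. This is a strongly continuous
Markov semigroup on $C(\Ob)$, with a symmetric kernel $p_r(x,y)$ relative to
$a\dd x$. Combine the $L^1$--$L^{6/5}$ heat kernel bound \cite{Davies} with the
gradient estimate for the analytic semigroup $e^{rL}$ on $L^{6/5}$
\cite[Section~3.1]{Lunardi}. For $d\le3$ this gives
\begin{equation}\label{eq:kernel}
 \sup_y\|p_r(\cdot,y)\|_{W^{1,1}}\le C(1+r^{-3/4}).
\end{equation}
Since $(1-\A)^{-1}=\int_0^\infty e^{-r}P_r\dd r$, it follows that
\begin{equation}\label{eq:resolvent}
 \|f\|_{W^{1,1}}\le C\|(1-\A)f\|_{L^1},\qquad f\in\D .
\end{equation}

Put $\mu=\phi\psi$. For $\delta\ge0$ and $t\in\R$, define
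\[
 F^\delta(x,t)=\int_{Q\cap\{r>t\}}e^{\lambda(r-t)}p_{r-t+\delta}(x,y)\,
 \mu(\mathrm dy,\mathrm dr),
\]
so that $F^\delta=P_\delta F^0$. For $t<t_0$ and $f\in C(\Ob)$, we have
$\int afF^0(t)=\int z\dd\psi$ with $z(r)=e^{(r-t)L}(\phi f)$. This $z$ is a
tangent with $h=k=0$, so the integral is zero. Thus every $F^\delta$ vanishes
outside the window. For a tangent with $z(t_0)=0$, Fubini's theorem gives
$\int z\dd\psi=\int_QaF^0(hU+kU_t)$. Hence $F^0$ satisfies \eqref{eq:weight},
the first condition holding almost everywhere. By \eqref{eq:kernel} and
dominated convergence, $F^\delta\to F^0$ in $L^1(t_0,t_1;W^{1,1})$.

For $\delta>0$, $F^\delta$ is a bounded $\D$-valued function. As measures in
$t$,
\begin{equation}\label{eq:adjoint}
 -(\partial_t+\A+\lambda)F^\delta
 =\int_{\Ob}p_\delta(\cdot,y)\,\mu(\mathrm dy,\mathrm dt).
\end{equation}
The cost of the measure $\psi_{F^\delta}$ is therefore at most
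$\int P_\delta(\sigma_\theta/\phi)\dd|\mu|$, which tends to $V$.

\emph{The error in the constraint.} The function
$e_\delta=\int F^\delta U\dd t-1$ belongs to $\D$ and tends to zero in $L^1$. We
claim that $\A e_\delta\to0$ in $L^1$ as well. The product rule,
\eqref{eq:adjoint}, and integration by parts in time give
$\A e_\delta=H_\delta-R_\delta$, where
\[
 H_\delta=2\int\bigl(F^\delta\A U+\kappa\nabla F^\delta\cdot\nabla U\bigr)\dd t,
 \qquad
 R_\delta(x)=\int_QU(x,r)\,p_\delta(x,y)\,\mu(\mathrm dy,\mathrm dr).
\]
We have $H_\delta\to H_0$ in $L^1$. Strong continuity of $P_\delta$, applied to
the compact family of functions $|U(\cdot,r)-U(y,r)|$, shows that replacing
$U(x,r)$ by $U(y,r)$ changes $R_\delta$ by $o(1)$ in $L^1$. Thus
$R_\delta=\int p_\delta(\cdot,y)\,m(\mathrm dy)+o(1)$, where $m$ is the spatial
marginal of $U\mu$. For $f\in\D$ we have
$\int af\A e_\delta=\int ae_\delta\A f\to0$, and so $\int f\dd m=\int afH_0$.
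Therefore $m=aH_0\dd x$ and $R_\delta=P_\delta H_0+o(1)\to H_0$ in $L^1$. This
proves the claim. By \eqref{eq:resolvent}, $e_\delta\to0$ also in $W^{1,1}$.

\emph{Smoothing in time and correction.} Fix $\delta>0$, and compress time
towards the midpoint of the window by a factor $1-\vartheta$. This moves the
right-hand side of \eqref{eq:adjoint} by $O(\vartheta)$ without changing its
mass, and adds a function of size $O_\delta(\vartheta)$. Next mollify in time on
a scale $o(\vartheta)$. This operation commutes with $\partial_t+\A+\lambda$.
For small $\vartheta$ we obtain $\tilde F^\delta\in C_c^\infty((t_0,t_1);\D)$
within $\delta$ of $F^\delta$ in $L^1(t_0,t_1;\D)$. Since $\sigma_\theta$ is
continuous, we can also arrange that its cost exceeds that of $F^\delta$ by at
most $\delta$.

Finally, apply \eqref{eq:correction} to $\tilde F^\delta$. The corresponding $e$
satisfies $\|e\|_{W^{1,1}}+\|\A e\|_{L^1}\to0$, so the term $\chi e/U$ adds
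$o(1)$ to the cost. In case (U), $\alpha\to0$ because
$\tilde F^\delta\to F^0$ in $L^1(Q)$ and $F^0$ satisfies \eqref{eq:weight}. The
resulting weights have cost at most $V+o(1)$. \qed

\end{document}
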